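\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}
\title{Reaching Majority Agreement when More~than~a~Third of the Processors are Faulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine agreement without signatures fails once a third of the processors are faulty.
We show that a strict majority of the correct processors can still agree on a valid value beyond this point.
In a complete synchronous network of $n>80$ processors,
this can be done deterministically, for any number of values, with up to $0.35n$ faults.
With private coins, private channels and a fixed set of $\tau n$ faulty processors,
a proportion $1-\tau-o(1)$ of the correct processors can agree with high probability,
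for every $\tau<1/2$ in the binary case and every $\tau<2/5$ in general.
We also prove impossibility results,
covering deterministic protocols and polynomial-round protocols with negligible error.
They show that the threshold $1/2$ is exact for randomised protocols of this kind,
and that in both classes the best possible proportion tends to exactly $2/3$ as $\tau$ decreases to $1/3$.
\end{abstract}

\section{Introduction}

Suppose that $n$ processors have to settle on a common decision,
and that up to $t$ of them are faulty and may behave arbitrarily.
Pease, Shostak and Lamport \cite{Pease} showed that, without signatures,
the correct processors can be brought to unanimous agreement if and only if $t<n/3$.
Unanimity is also out of reach in a fault-free network that is disconnected,
but Dowden \cite{Dowden} showed that a strict majority can sometimes agree there.
In this paper,
we show that the same relaxation overcomes the one-third barrier for faults,
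and we bound the size of the majority that can be obtained.

Several other relaxations have been studied.
Almost-everywhere agreement \cite{Dwork} gives up on a small proportion of the correct processors.
This cannot move the barrier,
since a final vote would correct the exceptions (see \cite[Proposition 3]{LewisPye}).
Detectable and two-threshold broadcast \cite{Fitzi,TwoThreshold} tolerate more faults
by letting the faulty processors force an abort or destroy one of the guarantees,
while Byzantine set agreement \cite{Delporte} bounds the number of different outputs.
Cohen, Haitner, Omri and Rotem \cite{Cohen} characterised the common outputs that can be securely computed when $n/3 \leq t<n/2$:
any $n-2t$ processors must be able to force a fixed value.
We know of no earlier protocol that guarantees a valid majority in this range.

We work in the classical model.
The network is complete and synchronous,
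the sender of each message is known to its receiver,
and there are no signatures or other set-up.
Each processor has an input in $\{1,\ldots,k\}$, where $k \geq 2$,
and must output a value in this set after a fixed number of rounds.
Writing $H$ for the set of correct processors,
we say that \emph{majority agreement} is reached if there is a value $v$ such that: \\
(i) more than $|H|/2$ correct processors output $v$; \\
(ii) if all correct processors have the same input, then $v$ is that input. \\
Without faults, these are the requirements of \cite{Dowden}.
We speak of \emph{$q$-agreement} when (i) is replaced by the condition that at least $q|H|$ correct processors output $v$,
and we call a correct processor a \emph{dissenter} if it does not output $v$.
For randomised protocols,
coins and channels are private,
and the faulty processors are chosen before the execution and have unlimited computing power.

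In Theorem~\ref{random},
we shall give a randomised protocol for $(1-t/n-o(1))$-agreement,
which works for all $t<n/2$ if $k=2$, and for all $t<2n/5$ whatever the value of $k$.
In Theorem~\ref{deterministic} and Corollary~\ref{majority},
we shall pass the one-third barrier without any randomness or secrecy.
For instance, nine processors can reach majority agreement when three are faulty.
In Theorem~\ref{impossible},
we shall then obtain upper bounds on $q$,
which are asymptotically tight as $t/n$ decreases to $1/3$ and, for $k=2$, as $t/n$ increases to $1/2$.
Our concern is with what is possible,
and both protocols use at least an exponential amount of communication.

\section{Results}

Throughout, we write
\[
h=n-t, \qquad g=n-2t, \qquad e=3t-n=t-g.
\]
Thus $|H| \geq h$,
and any two sets of at least $h$ processors have at least $g$ members in common.

We begin with the randomised protocol, which is the shorter of the two.
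It uses \emph{detectable broadcast},
due to Fitzi, Gottesman, Hirt, Holenstein and Smith \cite{Fitzi}.
For any $\delta>0$, this lets one member of a group joined by private channels send a bit to the others,
in a number of rounds polynomial in the size of the group and in $\log(1/\delta)$.
However many members are faulty, the following hold except with probability $\delta$.
The correct members either all accept or all reject.
If they accept, they obtain the same bit, which is the sender's bit if the sender is correct.
If all members are correct, they accept.

\begin{Theorem} \label{random}
Let $\tau=t/n$, and suppose that either $\tau<2/5$, or $k=2$ and $\tau<1/2$.
Then there is a randomised protocol, with a number of rounds polynomial in $n$,
which for every $\epsilon>0$ reaches $(1-\tau-\epsilon)$-agreement
except with probability at most $2^{-n}+\exp(-\epsilon^{2}n)$.
\end{Theorem}
\textbf{Proof}
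First, every processor sends its input to everyone.
Then, in parallel for all sets $K$ of $h$ processors,
each member of $K$ detectably broadcasts within $K$ a bit
saying whether it received the same value from all members of $K$, itself included.
A member regards $K$ as \emph{successful} if it accepts all $h$ broadcasts and all of them say yes.

We take $\delta=4^{-n}/n$.
The broadcasts use independent coins,
so an attacker of any one of them could simulate the rest.
Hence they all behave as specified except with probability $2^{-n}$,
and we condition on such an outcome.
The correct members of $K$ then agree on whether it is successful,
and if it is, they have the same input.
Moreover, $K$ is successful whenever its members are all correct and have the same input.

Call a correct processor $i$ \emph{firm} if it belongs to a successful set,
and let it choose one such set $K_{i}$.
Each firm processor now announces its input to everyone,
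and every other correct processor announces $1$.
Each $i$ lists the $n$ announcements that it receives,
treating missing or malformed ones as $1$.
If $i$ is firm, it overwrites the entries of all members of $K_{i}$ with its own input.
Note that this does not alter the entry of any correct processor.
Let $\alpha_{i}$ be the $h$th smallest entry in the list, and $\beta_{i}$ the $g$th largest.
Using a fresh coin, $i$ outputs $\alpha_{i}$ with probability $1-\tau$ and $\beta_{i}$ with probability $\tau$.

Let $v$ be the largest value announced by a correct processor,
and let $T$ be the set of correct processors that announce it.
If the correct inputs are all equal, then every correct processor is firm, so (ii) holds.
If $v=1$ then $T=H$, and otherwise $T \supseteq K_{j} \cap H$ for each $j \in T$.
In both cases $|H \setminus T| \leq t$ and $|T| \geq g$.
It follows that $\alpha_{i} \leq v \leq \beta_{i}$ for every correct $i$.

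These two inequalities cannot both be strict.
Indeed, we would then have $k \geq 3$,
and the list would contain $h$ entries below $v$, $g$ entries equal to $v$ and $g$ entries above $v$.
This gives $h+2g \leq n$, that is, $\tau \geq 2/5$.
So every correct processor outputs $v$ with probability at least $\tau$.

If $\alpha_{i}=v$ for every correct $i$,
then the expected number of dissenters is at most $\tau|H|$.
Suppose instead that $\alpha_{i}<v$ for some correct $i$,
so that $v>1$ and $|T| \leq t$.
We claim that every $j \in T$ outputs $v$ with certainty.
Such a $j$ is firm, so at most $t<h$ of its entries differ from $v$, and $\alpha_{j}=v$.
If $k=2$, then clearly $\beta_{j}=v$.
If $\tau<2/5$, observe that $K_{j}$ contains at least $h-|T| \geq g$ faulty processors.
Entries above $v$ can only come from the faulty processors outside $K_{j}$,
of which there are at most $t-g<g$,
and so again $\beta_{j}=v$.
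Hence the expected number of dissenters is at most $(1-\tau)t=\tau h \leq \tau|H|$.

The final coins are independent and $|H|>n/2$,
so Hoeffding's inequality completes the proof.
\finish

We now turn to our main result.
Detectable broadcast is not available to deterministic protocols when $t \geq n/3$ (see \cite{Fischer}),
so we need a different approach.
We shall show that the faulty processors can only prevent unanimity
by revealing a large set in which fewer than a third of the members are faulty.
There will be at most two such sets.
Each can act as a single reliable unit, like a component in \cite{Dowden},
and can divide its votes so as to avoid a tie.

\begin{Theorem} \label{deterministic}
Suppose that $n/3 \leq t<3n/8$, and let $k$ be arbitrary.
Then there is a deterministic protocol in which, in every execution,
all but at most $\lceil (17t-5n)/3 \rceil$ correct processors output a common value $v$ satisfying (ii).
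\end{Theorem}

\begin{Corollary} \label{majority}
For every $k$, majority agreement can be reached deterministically
if $n=3t \geq 9$, or if $n>80$ and $t \leq 0.35n$.
\end{Corollary}

The corollary follows from \cite{Pease} if $t<n/3$.
Otherwise, it suffices to check that the bound in the theorem is less than $h/2$.
In the first case we have $\lceil 2t/3 \rceil<t$,
and in the second we have $(0.95n+2)/3<0.325n$.

The proof of the theorem needs four lemmas.
Until it is complete we assume that $n/3 \leq t<3n/8$, so that
\[
2t<3g \qquad \textrm{and} \qquad 0 \leq 2e<g.
\]
By an \emph{internal agreement} in a set $S$,
we mean a run of the protocol of \cite{Pease} among the members of $S$, padded to a fixed number of rounds.
If fewer than a third of them are faulty,
then the correct members all obtain the same result,
and this is their common proposal if they have one.

In the first stage of our protocol, processors pass on everything that they know.
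The \emph{$0$-view} of a processor consists of its name and input.
In round $d+1$ it sends its $d$-view to everyone, itself included,
and its \emph{$(d+1)$-view} consists of its name and the $n$ views received.
A missing or malformed message is replaced by a fixed well-formed view of the sender.
A view contains the earlier views of its owner, and so can be truncated to any smaller depth.

A \emph{scenario} of depth $d$ is a set $K$ of at least $h$ processors, with a $d$-view for each,
such that for all $i,j \in K$ and $d'<d$,
the message from $j$ in the $(d'+1)$-view of $i$ is the $d'$-view of $j$.
Note that this is a condition on pairs of members.
The views of the correct processors form a scenario, which we also call $H$.
Conversely, every scenario $K$ arises in an execution whose set of correct processors is $K$,
since the others may simply send the messages recorded in these views.
Two scenarios of the same depth are \emph{compatible} if their common members have the same views in both.
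All scenarios below have depth at least $t$.

Our first lemma assigns a decision to each scenario as a whole,
although no single member need be able to compute it.
The recursion is a variant of exponential information gathering \cite{Pease,BarNoy}.

\begin{Lemma} \label{decision}
There is a function $R$ from scenarios to $\{1,\ldots,k\}$,
depending only on the truncation to depth $t$, such that: \\
(a) if all members of $K$ have input $c$, then $R(K)=c$; \\
(b) if $K$ and $K'$ are compatible and $|K \cap K'|>t$, then $R(K)=R(K')$.
\end{Lemma}
\textbf{Proof}
Let $\sigma=j_{1} \ldots j_{m}$ be a sequence of distinct processors, with $m \leq t$.
Starting from the $m$-view of $i$, extract the message from $j_{m}$,
then extract from this the message from $j_{m-1}$, and so on.
Let $x_{i}(\sigma)$ be the input in the resulting $0$-view.
If $i$ and $p$ belong to the same scenario, then $x_{i}(\sigma p)=x_{p}(\sigma)$ whenever the left side is defined.

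For each sequence $\sigma$ of distinct processors outside $K$,
we define $R_{K}(\sigma)$ by downward induction on its length.
Each processor $p$ not in $\sigma$ contributes one value,
namely $x_{p}(\sigma)$ if $p \in K$ and $R_{K}(\sigma p)$ if $p \notin K$.
We let $R_{K}(\sigma)$ be the strict majority of these contributions, or $1$ if there is none.
Let $R(K)$ be the value at the empty sequence.
Then (a) holds, since $|K|>n/2$.

For (b), we first claim that
if $\sigma$ avoids $K'$ and $x_{i}(\sigma)=c$ for all $i \in K$, then $R_{K'}(\sigma)=c$.
We use downward induction on the length of $\sigma$.
Each $p \in K \cap K'$ contributes $c$.
If $p \in K \setminus K'$ is not in $\sigma$,
then $x_{i}(\sigma p)=x_{p}(\sigma)=c$ for all $i \in K$,
so $p$ contributes $c$ by induction.
Thus more than $t$ processors contribute $c$,
and only the at most $t$ processors outside $K$ can contribute anything else.
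This proves the claim.

We now show, again by downward induction,
that $R_{K}(\sigma)=R_{K'}(\sigma)$ whenever $\sigma$ avoids $K \cup K'$.
It suffices to check that each $p$ makes the same contribution to both.
This is immediate if $p \in K \cap K'$, and is the induction hypothesis if $p \notin K \cup K'$.
If $p \in K \setminus K'$,
then the claim applied to $\sigma p$ gives $R_{K'}(\sigma p)=x_{p}(\sigma)$, as required.
The remaining case is symmetric.
\finish

A \emph{fork} is a pair $(U,U')$ of compatible scenarios with $R(U) \neq R(U')$.
We call $U$ and $U'$ its \emph{sides} and $S=U \cap U'$ its \emph{core}.
By Lemma~\ref{decision}, we have $g \leq |S| \leq t$.
The fork is \emph{tight} if no fork with a larger core can be made from the views in $U \cup U'$.
The next lemma shows that a tight fork certifies its core as being mostly correct.
The set $M$ in the proof is borrowed from Hajnal's argument on intersections of cliques \cite{Hajnal}.

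\begin{Lemma} \label{fork}
Let $(U,U')$ be a tight fork with core $S$,
let $Z$ be the set of processors outside $U \cup U'$,
and let $K$ be a scenario compatible with both sides.
Then: \\
(a) $|Z| \leq e$, $|K \cap S| \geq g$, $|S \setminus K| \leq e$ and $|K \setminus S| \leq t$; \\
(b) exactly one of $|K \cap U|$ and $|K \cap U'|$ exceeds $t$.
\end{Lemma}
\textbf{Proof}
We have $|Z| \leq n-2h+|S|=|S|-g \leq e$.
Let $M$ be the union of the disjoint sets $S \setminus K$ and $K \setminus Z$.
If $|M|<h$, then $|S \setminus K|<|Z| \leq |S|-g$, and so $|K \cap S| \geq g$.

Suppose that $|M| \geq h$.
Any two members of $M$ lie together in one of $K$, $U$ and $U'$,
so $M$ is a scenario made from views in $U \cup U'$.
Without loss of generality, $R(M) \neq R(U')$.
Then $(M,U')$ is a fork with core $S \cup (K \cap U')$.
Tightness gives $K \cap U' \subseteq S$, and so again $|K \cap S| \geq g$.

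It follows that $|S \setminus K| \leq t-g=e$.
If $|K \setminus S|>t$, then some $h$ members of $K$ would form a scenario with fewer than $g$ members in $S$,
contrary to what we have just shown.
This proves (a).

Finally,
\[
|K \cap U|+|K \cap U'|=|K \setminus Z|+|K \cap S| \geq h-e+g=3g>2t.
\]
So one of the two terms on the left exceeds $t$,
and Lemma~\ref{decision} shows that they cannot both do so.
\finish

We can now describe the first stage.
After $t$ initial rounds,
the processors go through all ordered pairs of sets $(U,U')$ with $|U|,|U'| \geq h$ and $|U \cap U'| \leq t$,
\emph{in non-increasing order of $|U \cap U'|$}.
Each pair is given its own slot of consecutive rounds.
Suppose that the slot for $(U,U')$ starts after round $d$, and let $S=U \cap U'$.
\begin{enumerate}
\item After round $d+1$, a member of $S$ is \emph{ready} if it has not yet joined any fork,
and the $d$-views that it has just received from $U$ and $U'$ form a tight fork.
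\item Each ready member reports its fork to all members of $S$.
\item All members of $S$ run an internal agreement.
A member proposes yes if it is ready and every member of $S$ has reported that same fork to it,
and otherwise proposes no.
\item A ready member which obtains the result yes \emph{joins} its fork.
\end{enumerate}
All these messages are determined by the views of their senders,
so we regard them as being read off from the views that are sent anyway.
In particular, a processor's view determines whether it has joined a fork, and which one.
A fork that some correct processor joins will be called a \emph{bloc} of the execution.
Its \emph{members} are the processors in its core.

\begin{Lemma} \label{blocs}
The sides of any bloc are compatible with (the truncation of) $H$.
Fewer than a third of its members are faulty, and all its correct members join it in the same slot.
Distinct blocs have no correct member in common, and there are at most two blocs.
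\end{Lemma}
\textbf{Proof}
The views in a bloc were all received by a correct processor, which gives compatibility.
By Lemma~\ref{fork}, its core $S$ then has at least $g>2t/3 \geq 2|S|/3$ correct members.
So the internal agreement works, and since one correct member obtained yes, they all did.
Some correct member must therefore have proposed yes.
Hence all the correct members were ready with the same fork, and they all join it.

No processor joins twice.
Thus any other bloc has at least $g$ correct members in $H \setminus S$,
and $|H \setminus S| \leq t<2g$ leaves room for only one such bloc.
\finish

After the last slot, views are exchanged once more.
The \emph{candidates} of a processor $i$ are the scenarios that can be made from the views it receives in this round.
The true scenario $H$ is always one of them.
Say that $i$ is \emph{torn} if $R$ is not constant on its candidates.
The faulty processors may disrupt any given slot,
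but the ordering of the slots ensures that they cannot leave a processor torn without creating a bloc.

\begin{Lemma} \label{torn}
If a correct processor $i$ is torn,
then there is a fork which is a bloc in every candidate of $i$.
In particular, it is a bloc of the true execution.
\end{Lemma}
\textbf{Proof}
Let $W_{1},\ldots,W_{n}$ be the views that $i$ receives in the last round.
For $d \geq t$, call a pair of sets \emph{alive at depth $d$}
if the truncations of the $W_{j}$ to depth $d$ make it a fork.
Such a pair is also alive at every depth from $t$ to $d$.
Since $i$ is torn, some pair is alive at the end of its own slot.
Among all such pairs, choose $(U,U')$ with $S=U \cap U'$ as large as possible.

Let its slot start after round $d$, and let $\Phi$ be the fork that it forms at depth $d$.
Then $\Phi$ is tight.
Otherwise, some pair with a larger intersection would be alive at depth $d$,
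by which time the slot for that pair has already ended,
and this would contradict our choice.

Consider the execution given by the scenario $U$, up to the end of the slot for $(U,U')$.
All members of $S$ are correct in this execution.
As they belong to both $U$ and $U'$,
they all received the views of $\Phi$ in round $d+1$.
If none of them had joined a fork earlier,
then they are all ready, all propose yes, and all join $\Phi$.
There are at least $g>e$ of them.

Suppose instead that some $j \in S$ had already joined a fork $\Phi'$, with core $S'$.
When truncated to the depth of $\Phi'$, both $U$ and $U'$ consist of views that $j$ received,
so they are compatible with the sides of $\Phi'$.
By Lemma~\ref{fork}, each of them contains at least $g$ members of $S'$.
Hence $|S \cap S'| \geq 2g-t=g-e>e$.
By Lemma~\ref{blocs}, applied to the execution given by $U$,
every member of $S \cap S'$ joined $\Phi'$.

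In both cases, there are more than $e$ processors $j \in S$
whose views $W_{j}$ show them joining one and the same fork.
Every candidate of $i$, truncated to depth $d$, is compatible with the sides of $\Phi$.
By Lemma~\ref{fork}, it omits at most $e$ members of $S$,
and so it contains one of these processors.
\finish

\noindent\textbf{Proof of Theorem~\ref{deterministic}}
We run the first stage as above.
Consider first a processor $i$ that has joined no fork.
If it is not torn, it outputs the common value of $R$ on its candidates, which is $R(H)$.
If it is torn, it selects a fork $(U,U')$ as in Lemma~\ref{torn},
and outputs $R(U)$ if $i \in U$ and $R(U')$ otherwise.
It sends no further messages.

The blocs go on to a second stage.
A bloc $(U,U')$ with core $S$ \emph{sends} a value by having each member send it to everyone.
To \emph{listen on side $U$},
each member records the value that it received from more than $e$ processors outside $U'$,
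or records `silence' if there is not exactly one such value.
The bloc then runs an internal agreement on these records.
Listening on side $U'$ is defined symmetrically.

By Lemma~\ref{fork}, exactly one side contains more than $t$ correct processors.
We call this the \emph{true side}, although the bloc does not know which it is.
Suppose that it is $U$, so that $R(U)=R(H)$ and $|H \cap U'| \leq t$.
Then $U'$ contains at least $g$ faulty processors,
leaving at most $e$ of them outside $U'$.
Also, $U' \setminus S$ contains at most $t-g=e$ correct processors,
so a second bloc would have at least $g-e>e$ correct members outside $U'$.
Therefore, \emph{on its true side a bloc hears what the other bloc sent,
or silence if there is no other bloc.}

Let $u=\lfloor (t+e)/3 \rfloor$.
All blocs now carry out the following steps simultaneously.
\begin{enumerate}
\item Run an internal agreement on the members' inputs, obtaining a value $c$.
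\item Send $c$ and listen on both sides.
Call a side \emph{matched} if $c$ is heard on it.
Put $a=c$ if some side is matched, and $a=1$ otherwise.
\item Send $a$ and listen again.
The \emph{reply} on a side is $a$ if that side is matched,
and is otherwise what has just been heard on it.
The \emph{label} of the side is the larger of $a$ and the reply,
unless the reply is silence, in which case it is the value of $R$ on that side.
\item By a fixed rule, choose a \emph{main} side, taking one whose reply is $a$ if possible.
The $u$ lowest-numbered members output the label of the other side,
and all remaining members output the label of the main side.
\end{enumerate}
A bloc has at most $e$ faulty members and at least $g$ correct ones, and $2u \leq t=g+e$.
So the label of each side is output by at least $\min\{u-e,g-u\}=u-e$ of its correct members.

If there are no blocs, then by Lemma~\ref{torn} no correct processor is torn.
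They all output $v=R(H)$, which satisfies (ii) by Lemma~\ref{decision}.

Suppose that there is one bloc, with true side $U$ say, and again let $v=R(H)$.
The true side is silent, so its label is $v$.
Every correct processor in $U \setminus S$ outputs $v$, whether or not it is torn.
So the dissenters lie in $(H \cap U') \cup Z$,
where $Z$ is as in Lemma~\ref{fork}.
This set has at most $t+e$ members,
including at least $u-e$ correct members of the bloc which output $v$.
Hence there are at most $t+2e-u$ dissenters.

Suppose finally that there are two blocs, and that Step 2 gives them the values $a \geq a'$.
If the true side of one is matched, then so is that of the other, and $a=a'$.
Thus, whether or not they are matched, the replies on the two true sides are $a'$ and $a$,
and both of these sides have the label $v=a$.
If all correct inputs equal $c$, then both true sides are matched and $v=c$, so (ii) holds.

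If $a=a'$, then both main sides have reply $v$ and label $v$.
Each bloc then contains at most $u$ dissenters.
At most $t-g=e$ correct processors lie in neither bloc,
so there are at most $2u+e$ dissenters in all.

If $a>a'$, then $a>1$, and so the first bloc has a matched side.
This cannot be its true side.
Hence both of its labels are $v$, and it contains no dissenters.
At most $t$ correct processors lie outside it,
and at least $u-e$ of these output $v$,
so there are at most $t+e-u$ dissenters.

By the choice of $u$, each of these bounds is at most
$\lceil (2t+5e)/3 \rceil=\lceil (17t-5n)/3 \rceil$.
\finish

We now come to the impossibility result.
Its first part refines the hexagon argument of Fischer, Lynch and Merritt \cite{Fischer}.
The second part uses a long ring in which distant processors act independently, as in \cite{Cohen}.
Here the ring is made to contain both a long path and its mirror image,
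which prevents ties from being broken in a consistent direction.

\begin{Theorem} \label{impossible}
Let $n/3 \leq t \leq n/2$ and $q>1/2$.
Suppose that an $r$-round protocol, deterministic or randomised, reaches $q$-agreement
except with probability at most $1/(50n(n+r))$,
whatever the inputs and the behaviour of the faulty processors.
Then: \\
(a) $q \leq 1-t/(2h)$; \\
(b) if $t \geq n/3+2$, then $q \leq h/(h+b)$, where $b=\lfloor (n-1)/3 \rfloor$.
\end{Theorem}
\textbf{Proof}
We use only the inputs $1$ and $2$, and treat every output other than $1$ as $2$.
This preserves $q$-agreement.

A \emph{ring} is a cyclic sequence $B_{0},\ldots,B_{L-1}$ of sets of at most $h$ processors,
such that any three consecutive sets are pairwise disjoint
and any two consecutive sets together have at least $h$ members.
For each $j$, we create a group consisting of a separate copy of each processor in $B_{j}$,
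with its own coins, and give the whole group a common input.
The copies run the protocol.
Those in group $j$ exchange messages with the copies in groups $j-1$, $j$ and $j+1$,
and hear nothing from processors with no copy there.

Let \emph{window $j$} consist of groups $j$ and $j+1$.
Any $h$ or more copies in a window behave exactly like the correct processors in a legitimate execution,
namely the one in which all other processors are faulty and simulate the rest of the ring.
For each window and each of its two groups,
fix a chain of sets which starts with the window, removes one copy at a time,
and ends with a set of size $h$ containing that group.
Let $E$ be the event that the protocol reaches $q$-agreement on every set in all these chains.
There are at most $2nL$ such sets, and our rings will have $L \leq 12(n+r)$.
So $E$ has probability greater than $1/2$.

Let $v_{j}=1$ if more than half of window $j$ outputs $1$, and $v_{j}=2$ otherwise.
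Two sets that differ by one copy cannot have different strict majority values.
Hence, when $E$ occurs, $v_{j}$ is the agreed value all along both chains of window $j$.
Looking at the last set in each chain, we find that
\begin{equation} \label{group}
\textrm{in each group of window $j$, at most $(1-q)h$ outputs differ from $v_{j}$.}
\end{equation}

For (a), divide the processors into sets $A$, $B$ and $C$ of sizes $t$, $t$ and $g$.
Use the ring $C,A,B,C,A,B$ with inputs $1,1,2,2,2,1$, and suppose that $E$ occurs.
By (ii), we have $v_{0}=1$ and $v_{2}=2$, so $v_{1}$ differs from one of them.
The two windows concerned share a group of size $t$,
each of whose outputs differs from one of their two values.
Thus (\ref{group}) gives $t \leq 2(1-q)h$.

For (b), note that $b \leq h \leq 2b$ and $3b<n$.
We build the ring by writing down triples of disjoint $b$-sets one after another.
A triple may be followed by itself,
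or by a triple obtained from it by replacing one processor with a processor in none of its three sets.
In either case, any three consecutive sets are pairwise disjoint.
Since there is always a spare processor,
three such replacements can exchange a member of the first set with a member of the second.
So we can pass from $(A,B,C)$ to $(B,A,C)$, or back, in $3b$ steps.

Take $2r+3$ repetitions of $(A,B,C)$, pass to $(B,A,C)$,
take $2r+3$ repetitions of this, and pass back.
Number the groups so that the middle triples of the two repeated stretches
start at positions $0$ and $m$.
By inserting at most three extra triples in each passage,
we may arrange that $m \equiv 2$ and $L \equiv 0 \pmod 4$.
The assumptions of (b) imply that $n \geq 12$,
so $L \leq 12r+6n+36 \leq 12(n+r)$.
Give group $j$ the input $1$ if $j \equiv 0,3 \pmod 4$, and the input $2$ if $j \equiv 1,2 \pmod 4$.

The outputs in window $0$ depend only on groups $-r,\ldots,r+1$.
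The reflection $j \mapsto m+1-j$ maps these to a disjoint range of groups,
preserves both the sets $B_{j}$ and the inputs on this range,
and takes window $0$ to window $m$.
Hence $v_{0}$ and $v_{m}$ are independent and identically distributed,
and so they are equal with probability at least $1/2$.
We may therefore fix an outcome in which $E$ occurs and $v_{0}=v_{m}$.

By (ii), we have $v_{j}=2$ for $j \equiv 1$ and $v_{j}=1$ for $j \equiv 3 \pmod 4$.
We claim that, for some odd $j$, the value $v_{j}$ differs from both $v_{j-1}$ and $v_{j+1}$.
If not, then
\[
v_{j-1}+v_{j+1} \geq 3 \ \textrm{ for } j \equiv 1,
\qquad
v_{j-1}+v_{j+1} \leq 3 \ \textrm{ for } j \equiv 3 \pmod 4.
\]
Each of these two families has $L/4$ inequalities and involves every even window exactly once.
Summing them shows that they are all equalities.
The values of the even windows therefore alternate,
which contradicts $v_{0}=v_{m}$.

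For such a $j$, apply (\ref{group}) to windows $j-1$ and $j+1$.
It shows that at most $2(1-q)h$ copies in window $j$ output $v_{j}$.
But at least $2qb$ of them do so,
and hence $q \leq h/(h+b)$.
\finish

To compare our bounds, fix $k$ and $\tau$, let $t=\lfloor \tau n \rfloor$, and let $n \to \infty$.
Let $Q_{k}(\tau)$ be the supremum of those $q$ for which $q$-agreement can be reached
by randomised protocols with polynomially many rounds
and with negligible error (eventually smaller than every inverse polynomial in $n$).
By \cite{Pease}, we have $Q_{k}(\tau)=1$ for $\tau<1/3$.
Theorems~\ref{random} and~\ref{impossible} give the following.

\begin{Corollary} \label{limits}
Let $1/3<\tau<1/2$, and suppose that $k=2$ or $\tau<2/5$. Then
\[
1-\tau \leq Q_{k}(\tau) \leq \min \left\{ \frac{3-3\tau}{4-3\tau}, \frac{2-3\tau}{2-2\tau} \right\}.
\]
In particular, $Q_{k}(\tau) \to 2/3$ as $\tau$ decreases to $1/3$, for every $k$,
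and $Q_{2}(\tau) \to 1/2$ as $\tau$ increases to $1/2$.
\end{Corollary}

If $\tau \geq 1/2$, then Theorem~\ref{impossible}(a) with $t=\lfloor n/2 \rfloor$ rules out every fixed $q>1/2$.
So, for this class of protocols and $k=2$,
a fixed proportion above one half can be made to agree if and only if $\tau<1/2$.

The limit $2/3$ holds for deterministic protocols too.
Theorem~\ref{impossible} applies to them however many rounds they use,
while for $1/3<\tau<3/8$ the proportion given by Theorem~\ref{deterministic} is $(8-20\tau)/(3-3\tau)-o(1)$,
which also tends to $2/3$ as $\tau$ decreases to $1/3$.

\section{Concluding Remarks}

We have seen that the one-third barrier does not apply to majority agreement.
Just beyond it, the best possible majority is asymptotically two thirds of the correct processors,
for any number of values,
and no randomness is needed to attain it.
In the binary case, with private coins and channels,
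a majority persists for every fixed proportion of faults below one half.

It is essential that condition (ii), as in \cite{Dowden}, constrains only the majority value.
If equal inputs forced every correct processor to output that input,
then window $1$ in the proof of Theorem~\ref{impossible}(a) would be split evenly,
and the barrier would return.

Several questions remain.
We have not determined $Q_{2}(\tau)$ between the two ends of Corollary~\ref{limits}.
We do not know whether a majority is possible for $k \geq 3$ when $2/5 \leq \tau<1/2$,
or deterministically when $13/37 \leq \tau<1/2$,
where Theorem~\ref{deterministic} no longer provides one.
It would also be interesting to pass the one-third barrier using only polynomial communication.

\end{document}
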